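# Bandits with Monotone Rewards: Learning an Unknown Link Improperly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the expected reward of an arm is an unknown monotone function of an unknown linear score, and an adversary chooses the contexts. The best regret that known polynomial-time methods give is of order $n^{3/4}$, and it grows polynomially with the Lipschitz constant $L$ of the link. Using the improper aggregation method of Foster et al. (2018), we obtain regret $\tilde O((Kn)^{2/3}d^{1/3})$ for $K$ arms in $d$ dimensions, in polynomial time. Both regret and running time are polylogarithmic in $L$. The main ingredient is an online regression algorithm for single-index models, whose absolute error has the minimax exponent.

The same method applies to the semi-random ranking model of Diakonikolas et al. (2024). There it raises the advantage over random play from $(1-1/K)\Delta$ to the largest possible value $(K-1)\Delta/2$, and lowers the error exponent from $5/6$ to $2/3$. Finally, we show that an efficient algorithm with exponent below $2/3$, in either model, would learn margin halfspaces with random classification noise below the conjectured $1/\varepsilon^2$ sample barrier. Under that conjecture, $2/3$ is the optimal exponent in polynomial time.

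## 1 Introduction

A generalized linear bandit assigns expected reward $\sigma(\langle w^\star,x\rangle)$ to an arm with features $x$, where $\sigma$ is a monotone link (Filippi et al., 2010). The standard algorithms need to know $\sigma$. The identity of the best arm does not depend on $\sigma$, so it is natural to ask whether this knowledge can be dispensed with.

For an unknown $L$-Lipschitz link and adversarial contexts, we know of two approaches. EXP4 (Auer et al., 2002), run on a net of linear policies, has regret $O(\sqrt{Kdn\log(Ln)})$ but takes time exponential in $d$. In polynomial time, one can combine online omniprediction (Okoroafor et al., 2025), its connection to single-index models (Gollakota et al., 2023), and SquareCB (Foster and Rakhlin, 2020). This gives the dimension-free bound $\tilde O(\sqrt{KL}\,n^{3/4})$, which is vacuous once $L\ge\sqrt n$.

Better rates are known for random contexts. Kang et al. (2025) obtain $\sqrt n$ regret when contexts are drawn independently from a known density, and recent work on multi-index rewards also analyzes a random design (arXiv:2612.34438). For adversarial contexts, it has remained open which exponent polynomial time permits, and whether a polynomial dependence on $L$ is needed.

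Our approach comes from logistic regression. Foster et al. (2018) showed that a learner who averages predictions over an exponential weights posterior pays only the *logarithm* of the radius of the parameter set. The posterior is log-concave, so this improper learner runs in polynomial time. We observe that when scale is this cheap, every piece of an unknown link can be magnified to unit width. For any reward levels $v<h$, some affine function of $x$ equals $0$ where the link crosses $v$ and equals $1$ where it crosses $h$. Its norm may be enormous, but we can afford one posterior for each pair of levels.

This leads to three results.

First, we give an efficient online regression algorithm for single-index models (Section 2). It has cumulative squared error $\tilde O(\sqrt{dn})$ and absolute error $\tilde O(d^{1/3}n^{2/3})$. Kalai and Sastry (2009) asked for an online version of their Isotron algorithm. The nonconstructive answer of Rakhlin et al. (2015), the answer through omniprediction, and the batch algorithm of Kakade et al. (2011) all have bounds polynomial in $L$. Ours are polylogarithmic.

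Second, we obtain $n^{2/3}$ regret for bandits with an unknown link (Section 3). We obtain the same exponent in the ranking model of Diakonikolas et al. (2024), where the link may change in every round (Section 4).

Third, we show that the exponent $2/3$ is optimal for efficient algorithms, conditional on an existing conjecture about noisy halfspaces (Section 5).

### 1.1 Preliminaries

**Notation.** Contexts and the unknown vector $w^\star$ lie in the Euclidean unit ball of $\mathbb R^d$. The unknown link $\sigma:[-1,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz, for a known $L\ge1$. It may be flat on any set of intervals. Both $w^\star$ and $\sigma$ are fixed in advance.

We write $z_+=\max\{z,0\}$, $z_-=(-z)_+$ and $\Lambda=\log(eLn)$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde O$ hides powers of logarithms. Running time counts arithmetic operations.

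**Bandits with an unknown link.** In round $t=1,\dots,n$, an adaptive adversary shows contexts $x_{t,1},\dots,x_{t,K}$. The learner picks an arm $a_t$ and sees a reward in $[0,1]$ with conditional mean $\mu_{t,a_t}$, where $\mu_{t,a}=\sigma(\langle w^\star,x_{t,a}\rangle)$. The regret is $\mathbb E\sum_t(\max_a\mu_{t,a}-\mu_{t,a_t})$.

**Online single-index regression.** In round $t$, the adversary chooses $x_t$ knowing the whole past, including the learner's state. The learner draws a prediction $p_t\in[0,1]$. Then, independently with probability $\rho$, the round is *labelled*: the learner sees $y_t\in[0,1]$ with conditional mean $\mu_t=\sigma(\langle w^\star,x_t\rangle)$. Ordinary online regression is the case $\rho=1$.

**Log-concave posteriors.** Exponential weights with convex losses on a convex set produces log-concave distributions. We use Borell's lemma (Borell, 1974) in the following form. If $P$ is log-concave and $\|\cdot\|_\circ$ is a seminorm with $\mathbb E_P\|\theta\|_\circ\le1$, then $\mathbb E_P\exp(\|\theta\|_\circ/C)\le2$.

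We say that a loss $\ell$ has *local range* $W$ under $P$ if $|\ell(\theta)|\le W(1+\|\theta\|_\circ)$ for some such seminorm.

## 2 Improved Rates for Online Single-Index Regression

The analysis of Foster et al. rests on the mixability of the logistic loss, which holds regardless of how large the scores are. Our losses are piecewise linear, and we use the following substitute.

**Proposition 1.** *There is an absolute constant $\lambda_0\in(0,1]$ such that, if $\ell$ has local range $W$ under a log-concave $P$ and $0<\lambda\le\lambda_0/W$, then*
$$\mathbb E_P\,e^{-\lambda\ell}\le\exp\big(-\lambda\,\mathbb E_P\ell+C\lambda^2W^2\big).$$

**Proof.** Let $Y=1+\|\theta\|_\circ$. For small enough $\lambda_0$, Borell's lemma gives $\mathbb E\,Y^2e^{\lambda_0Y}\le C$. Take expectations in $e^{-z}\le1-z+z^2e^{|z|}$ with $z=\lambda\ell$, and then use $1+z\le e^z$. ∎

We will obtain a constant local range by dividing each loss by the posterior's own scale in the direction of $x_t$.

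Let $\Gamma$ be the set of multiples of $1/n$ in $[-1,2]$. A *band* is an interval $I=[v,h]$ with $v<h$ in $\Gamma$. Each band has a learning rate
$$\lambda_I=\frac{\lambda_0}{8}\min\Big\{1,\sqrt{\frac{d\Lambda}{\rho n(h-v)}}\Big\}$$
and a posterior $P^I$ on the ball $\Theta$ of radius $4Ln$ in $\mathbb R^{d+1}$. In round $t$, let $u=\langle\theta,(x_t,1)\rangle$ with $\theta\sim P^I$, and define
$$\nu^I_t=1+\mathbb E(u-1)_++\mathbb E\,u_-,$$
$$\alpha_t^I=\frac{\mathbb E(u-1)_+}{\nu_t^I},\qquad \beta_t^I=\frac{\mathbb E\,u_-}{\nu_t^I},\qquad c_t^I=\frac1{\nu_t^I},\qquad s_t^I=\frac{\mathbb E\,u}{\nu_t^I}.$$
The weights $\alpha,\beta,c$ sum to one. They express the posterior's view that $\mu_t$ lies above, below, or inside the band. Also $\mathbb E|u|\le\nu_t^I$, so $|s_t^I|\le1$.

In a labelled round with $p_t\in I$, the band receives the convex loss
$$\ell_t^I(\theta)=c_t^I\big[(h-p_t)(u-1)_++(p_t-v)\,u_--(y_t-p_t)\,u\big].\tag{1}$$

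The predictions are chosen so that their residuals are nearly uncorrelated with these posterior averages. A *test* of band $I$ is a sequence of functions $g_t(p)=\pm\chi_t\mathbf 1\{p\in J\}$ with a fixed sign. Here $J\subseteq I$ is a set of consecutive grid points, and $\chi$ is one of
$$s^I,\qquad c^I,\qquad \alpha^Ic^{I'},\qquad \beta^Ic^{I'}\qquad(I'\text{ any band}).$$
We put $\lambda_g=\lambda_I$. There are $O(n^6)$ tests, each with values in $[-1,1]$.

**Algorithm 1.** Start with every $P^I$ uniform and a weight $V_g=1$ for every test. In round $t$:

1. Receive $x_t$ and compute $S(p)=\sum_gV_g\lambda_gg_t(p)$ for $p\in\Gamma\cap[0,1]$.
2. If $S(0)\le0$, predict $0$. Otherwise, if $S(1)\ge0$, predict $1$. Otherwise, find adjacent grid points $p<p'$ with $S(p)>0\ge S(p')$, and draw $p_t\in\{p,p'\}$ so that $\mathbb E\,S(p_t)=0$.
3. If the round is labelled, multiply each $V_g$ by $1+\lambda_gg_t(p_t)(y_t-p_t)$, and reweight $P^I$ by $\exp(-\lambda_I\ell_t^I)$ for each band $I\ni p_t$.

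**Theorem 1.** *For every $\delta\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb E\,\#\{t\le n:|p_t-\mu_t|>\delta\}\le C\Lambda^{5/2}\sqrt{\frac{dn}{\rho\,\delta^{3}}}.$$

The proof is in Appendix A.1. Each band competes with the affine function that maps its piece of the link onto $[0,1]$. One band controls the errors that cross its endpoints, except when the link is much steeper on one side of $p_t$ than on the other. For that case we use a chain of $O(\log n)$ nested bands. The product tests let us charge errors on the steep side to errors on the flat side.

The algorithm does not depend on $\delta$, so we may integrate the bound. For $\rho=1$ this gives
$$\mathbb E\sum_t(p_t-\mu_t)^2\le C\Lambda^{5/2}\sqrt{dn},\qquad \mathbb E\sum_t|p_t-\mu_t|\le C\Lambda^{5/3}d^{1/3}n^{2/3}.$$
The second exponent matches the classical $n^{-1/3}$ minimax rate for monotone regression on an interval. For i.i.d. data, stopping at a random round gives expected squared error $\varepsilon$ from $\tilde O(d/\varepsilon^2)$ examples.

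All posteriors in this paper are log-concave, so their averages can be estimated by sampling. Appendix B proves the following.

**Proposition 2.** *Algorithms 1 and 2 can be implemented in time $\mathrm{poly}(d,n,K,\log L)$, and Algorithm 3 in time $\mathrm{poly}(d,n,K,\log(1/\gamma))$. Their guarantees change only in the constants.*

**Relation to calibration and noisy halfspaces.** Step 2 is defensive forecasting (Vovk et al., 2005), in the two-point form used by Gupta et al. (2022). We control a monotone function of $p_t$ through threshold tests, as do Okoroafor et al. (2025). Pairing the residual with the inverse link goes back to the analysis of the Isotron.

The loss (1) is a relative of the leaky ReLU loss for Massart noise (Diakonikolas et al., 2019). That loss has been normalized by the margin of a single current hypothesis (Chen et al., 2020; Diakonikolas et al., 2024; Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). We normalize by a posterior average, so that Proposition 1 applies. Logarithmic dependence on scale through continuous exponential weights also appears in Kakade and Ng (2005) and, for the hinge loss, in Qian et al. (2024).

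## 3 Application: Bandits with an Unknown Link

Inserting our squared error bound into SquareCB would give only $n^{3/4}$ regret. To do better, we use Theorem 1 separately at each accuracy, in a layered elimination scheme like that of Auer (2002). Coarse layers are expensive to explore, so they receive few labels.

Fix an integer $M\ge1$. Let $\epsilon=1/(2^{M+1}-2)$, and for $j=1,\dots,M$ let $\delta_j=2^{-j}$ and $\rho_j=\epsilon/\delta_j$. The $\rho_j$ sum to one.

**Algorithm 2.** Keep $M$ copies of Algorithm 1, where copy $j$ has label rate $\rho_j$. In round $t$:

1. Let $A_1=\{1,\dots,K\}$. For $j=1,\dots,M$, draw a prediction $p^j_a$ from copy $j$ for each $a\in A_j$. Let $A_{j+1}$ consist of the arms in $A_j$ whose prediction is within $2\delta_j$ of the largest.
2. Draw a layer $j$ with probability $\rho_j$, and play a uniformly random arm $a_t\in A_j$.
3. Update copy $j$ alone, using $x_{t,a_t}$, $p^j_{a_t}$ and the observed reward.

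**Theorem 2.** *For a suitable $M=O(\log n)$, the regret of Algorithm 2 is at most*
$$C\,(Kn)^{2/3}\,d^{1/3}\log^{8/3}(eLn).$$

The proof is in Appendix A.2. The theorem needs no margin, no assumption on how contexts are distributed, and no lower bound on the slope of the link.

Some dependence on $L$ is unavoidable. With contexts $\pm x$ and the link $\frac12+Lz$ clipped to $[0,1]$, the problem contains online classification with margin $1/(2L)$. In two dimensions, bisection then forces $\Omega(\min\{n,\log L\})$ mistakes.

## 4 Application: Bandits with Semi-Random Rankings

Diakonikolas et al. (2024) introduced a model of monotone rewards with no fixed link. The adversary chooses the contexts and the mean rewards $\mu_{t,a}\in[0,1]$. For known $\gamma\in(0,1]$ and $\Delta>0$, all distinct arms must satisfy
$$|\langle w^\star,x_{t,a}-x_{t,a'}\rangle|\ge\gamma,\qquad \langle w^\star,x_{t,a}-x_{t,a'}\rangle>0\ \Longrightarrow\ \mu_{t,a}-\mu_{t,a'}\ge\Delta.$$
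In particular, $(K-1)\Delta\le1$.

This model contains halfspaces with Massart noise, so competing with the best arm is believed to be intractable. Performance is measured instead by the advantage over the average $\bar\mu_t=\frac1K\sum_a\mu_{t,a}$. No algorithm can guarantee more than $(K-1)\Delta/2$ per round, since this is the advantage of the best arm when consecutive gaps equal $\Delta$.

Let $\Lambda'=\log(eKn/\gamma)$, $\rho=\min\{1,K(d\Lambda'/n)^{1/3}\}$ and $\lambda=\lambda_0\rho/(2K^3)$.

**Algorithm 3.** Start with $P$ uniform on the ball of radius $1/\gamma$ in $\mathbb R^d$. In round $t$:

1. Renumber the arms in decreasing order of $\mathbb E_P\langle\theta,x_{t,a}\rangle$. For $j<K$, put
$$u_j=\langle\theta,x_{t,j}-x_{t,j+1}\rangle,\qquad \nu_j=\mathbb E_P\max\{|u_j|,1\},\qquad s_j=\mathbb E_Pu_j/\nu_j\in[0,1].$$
2. Choose $\kappa_j\ge0$ and $\eta\in[0,1]$ such that $\sum_j\kappa_j=(K-1)/2$ and $\kappa_js_j=\eta(1-j/K)$ for all $j$.
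3. With probability $1-\rho$, *exploit*: play arm 1 with probability $\eta$, and a uniform arm otherwise.
4. With probability $\rho$, *explore*: play a uniform arm $a_t$ and observe $y_t$. Put $\hat y_a=Ky_t\mathbf 1\{a=a_t\}$, and reweight $P$ by $e^{-\lambda\ell_t}$, where
$$\ell_t(\theta)=\sum_{j<K}\frac{\kappa_j}{\nu_j}\big[\Delta\max\{|u_j|,1\}-(\hat y_j-\hat y_{j+1})u_j\big].$$

Step 2 is always feasible. If some $s_j$ vanishes, put all the weight on that index and take $\eta=0$. Otherwise, take $\kappa_j$ proportional to $(1-j/K)/s_j$. Then $\eta\le1$, because $s_j\le1$ and $\sum_j(1-j/K)=(K-1)/2$.

**Theorem 3.** *Algorithm 3 satisfies*
$$\mathbb E\sum_t(\mu_{t,a_t}-\bar\mu_t)\ge\frac{K-1}{2}\,\Delta n-CK\,n^{2/3}\big(d\log(eKn/\gamma)\big)^{1/3}.$$

The proof is in Appendix A.3.

**Comparison with the prior algorithm.** For rewards in $[0,1]$, Diakonikolas et al. (2024) guarantee an advantage of
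$$\frac{K-1}{K}\Delta n-O\big((K\Delta)^{1/3}n^{5/6}/\gamma\big).$$
Our leading term is larger by a factor of $K/2$ and cannot be improved. Our error term has a smaller exponent and is logarithmic in $1/\gamma$. Theirs is dimension-free and depends more mildly on $K$.

## 5 Conditional Optimality of the Exponent

EXP4 attains $\sqrt n$ regret, so any obstacle to improving $n^{2/3}$ must be computational.

In *learning margin halfspaces with random classification noise*, examples $x$ are i.i.d. in the unit ball and satisfy $|\langle w^\star,x\rangle|\ge\gamma$. Each label $\operatorname{sign}\langle w^\star,x\rangle$ is flipped independently with probability $1/3$. Error $\varepsilon$ is attainable from $\tilde O(1/(\gamma^2\varepsilon))$ examples, but known efficient algorithms need a number quadratic in $1/\varepsilon$.

Diakonikolas et al. (2023) proved that the quadratic dependence is necessary for efficient statistical query algorithms and low-degree tests, and suggested that it is inherent. We use their conjecture in this form: for no constant $c>0$ does a polynomial-time algorithm learn from $\mathrm{poly}(d/\gamma)\,\varepsilon^{-2+c}$ examples.

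In the ranking model, "regret" below means the shortfall from the advantage $(K-1)\Delta n/2$.

**Theorem 4.** *Fix $\zeta\in[1/2,1)$ and let $\xi=\zeta/(1-\zeta)$. Take $K=2$, and consider either the model of Section 3 with $L=1/\gamma$, or that of Section 4 with $\Delta=1/6$. Suppose that for every horizon $n$, a polynomial-time algorithm has regret at most $Qn^\zeta$ against adaptive adversaries, where $Q=Q(d,\gamma)\ge1$.*

*Then margin halfspaces with random classification noise can be learned to expected disagreement $\varepsilon$, in time $\mathrm{poly}(d,1/\gamma,Q,1/\varepsilon)$, from*
$$O\big(Q^{1/(1-\zeta)}\,\varepsilon^{-\xi}\log^{\xi+1}(2/\varepsilon)\big)$$
*examples.*

We have $\xi<2$ exactly when $\zeta<2/3$. Under the conjecture, the exponents in Theorems 2 and 3 are therefore optimal, even if polynomial dependence on $L$ or $1/\gamma$ is allowed.

The proof, in Appendix A.4, uses one-sided feedback as in apple tasting (Helmbold et al., 2000). The adversary repeats a context until the learner tries it or a deadline passes, so a long game consumes few examples.

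## 6 Discussion

Improper aggregation makes the norm of the comparator nearly free, and this allows an unknown link to be handled by rescaling. The resulting regret exponent for monotone rewards is optimal in polynomial time, subject to the conjecture of Section 5.

Several questions remain. Our algorithms are polynomial but far from practical, and their guarantees hold in expectation. We have not determined the best dependence on $d$ and $K$. The lower bound uses an adaptive adversary, so a smaller exponent may be possible for i.i.d. contexts from an unknown distribution.

## Appendix A. Proofs

### A.1 Proofs from Section 2

The first lemma is the volume argument of Foster et al. (2018, Theorem 1), with Proposition 1 in place of mixability. It holds for every realization of the losses.

**Lemma 1.** *Let $\Theta\subset\mathbb R^D$ be a ball of radius $R\ge1$. Let $\ell_1,\dots,\ell_m$ be convex and $G$-Lipschitz, with $m\le n$ and $G\ge1$. Let $P_t\propto\exp(-\lambda\sum_{s<t}\ell_s)$ on $\Theta$. If $\ell_t$ has local range $W_t\le\lambda_0/\lambda$ under $P_t$, then for every $\theta^\star\in\Theta$,*
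$$\sum_t\big(\mathbb E_{P_t}\ell_t-\ell_t(\theta^\star)\big)\le\frac{D\log(2RGn)}\lambda+1+C\lambda\sum_tW_t^2.$$

**Proof.** Let $Z=\mathbb E_{P_1}\exp(-\lambda\sum_t\ell_t)=\prod_t\mathbb E_{P_t}e^{-\lambda\ell_t}$. Proposition 1 gives
$$\log Z\le-\lambda\sum_t\mathbb E_{P_t}\ell_t+C\lambda^2\sum_tW_t^2.$$
Put $q=1/(2RGn)$. The set $(1-q)\theta^\star+q\Theta$ has prior mass $q^D$. On this set the total loss exceeds that of $\theta^\star$ by at most $1$. Hence $\log Z\ge D\log q-\lambda-\lambda\sum_t\ell_t(\theta^\star)$. Combine the two bounds. ∎

For the rest of this subsection, $\sum'$ denotes a sum over labelled rounds and $f_t=\mu_t-p_t$. Let $n_I$ be the number of labelled rounds with $p_t\in I$, and put
$$\mathcal E_I=d\Lambda/\lambda_I+\lambda_I\,\mathbb E\,n_I\ \ge1.$$
Inside an expectation, $y_t$ may be replaced by $\mu_t$ whenever it multiplies a quantity determined before the label is seen.

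**Lemma 2.** *Every test $g$ of band $I$ satisfies $\big|\mathbb E\sum'g_t(p_t)f_t\big|\le C\mathcal E_I$.*

**Proof.** Let $\Phi_t=\sum_gV_g$ at the start of round $t$, so that $|S|\le\Phi_t$. The conditional expected increase of $\Phi_t$ is $\rho\,\mathbb E[S(p_t)(\mu_t-p_t)]$.

In the first two cases of Step 2, this is nonpositive. In the third, $\mathbb E\,S(p_t)=0$, so it equals $\rho\,\mathbb E[S(p_t)(p-p_t)]\le\Phi_t/n$. Thus $\mathbb E\,\Phi_{n+1}\le e\Phi_1=O(n^6)$.

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have
$$\lambda_I\sum\nolimits'g_t(p_t)(y_t-p_t)-\lambda_I^2n_I\le\log\Phi_{n+1}.$$
Take expectations and apply Jensen's inequality. The other direction follows because $-g$ is also a test. ∎

Extend $\sigma$ beyond $[-1,1]$ with slope $1$. It remains nondecreasing and $L$-Lipschitz, and $\sigma([-3,3])\supseteq[-1,2]$. For each $p\in\Gamma$, fix $b(p)\in[-3,3]$ with $\sigma(b(p))=p$. Then $b(p')-b(p)\ge(p'-p)/L$ for $p<p'$.

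For a band $I=[v,h]$ and a grid point $p\in I$, define
$$\phi_I(p)=\frac{b(p)-b(v)}{b(h)-b(v)}\in[0,1].$$
When $p_t\in I$, define the nonnegative quantities
$$Y_t^I=(1-\phi_I(p_t))\,(f_t)_+\mathbf 1\{\mu_t>h\}+\phi_I(p_t)\,(f_t)_-\mathbf 1\{\mu_t<v\},$$
$$X_t^I=(h-p_t)\alpha_t^I+(p_t-v)\beta_t^I+c_t^IY_t^I.$$

**Lemma 3.** *Every band satisfies $\mathbb E\sum'_{t:\,p_t\in I}X_t^I\le C\mathcal E_I$.*

**Proof.** We drop the index $I$. Take the comparator
$$\theta^\star=\frac{(w^\star,-b(v))}{b(h)-b(v)},$$
whose norm is at most $\sqrt{10}\,Ln\le4Ln$. Write $u_t^\star=\langle\theta^\star,(x_t,1)\rangle$. We claim that when $p_t\in I$,
$$f_t\,(u_t^\star-\phi(p_t))-(h-p_t)(u_t^\star-1)_+-(p_t-v)(u_t^\star)_-\ \ge\ Y_t.\tag{2}$$
There are three cases.

- If $u_t^\star>1$, then $\mu_t\ge h$, so $f_t\ge h-p_t\ge0$. The left side is at least $f_t(1-\phi(p_t))\ge Y_t$.
- If $u_t^\star<0$, then $\mu_t\le v$, so $-f_t\ge p_t-v\ge0$. The left side is at least $-f_t\,\phi(p_t)\ge Y_t$.
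- If $0\le u_t^\star\le1$, then $\mu_t\in[v,h]$ and $Y_t=0$. With $z=\langle w^\star,x_t\rangle$, the left side is a positive multiple of $(\sigma(z)-\sigma(b(p_t)))(z-b(p_t))$, which is nonnegative.

By (2), the conditional mean of $\ell_t(\theta^\star)$ is at most $-c_tY_t-c_t\phi(p_t)f_t$. For the posterior, the definitions give
$$\mathbb E_{P}\,\ell_t=(h-p_t)\alpha_t+(p_t-v)\beta_t-(y_t-p_t)s_t.\tag{3}$$

The bracket in (1) is $4$-Lipschitz in $u$ and vanishes at $u=0$. Hence $\ell_t$ is $6$-Lipschitz in $\theta$. It has local range $8$, witnessed by the seminorm $|u|/(2\nu_t)$. Apply Lemma 1 to the labelled rounds with $p_t\in I$ and take expectations:
$$\mathbb E\sum\nolimits'_{p_t\in I}X_t\le C\mathcal E_I+\mathbb E\sum\nolimits'_{p_t\in I}s_tf_t-\mathbb E\sum\nolimits'_{p_t\in I}c_t\phi(p_t)f_t.$$

On the grid points of $I$, the function $\phi$ increases from $0$ to $1$. It is therefore a fixed convex combination of indicators $\mathbf 1\{p\in[q,h]\}$. Lemma 2 now bounds both sums on the right. ∎

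**Proof of Theorem 1.** The bound is trivial for thresholds below $2/n$. Up to constants, it therefore suffices to count the rounds with $|f_t|>2\delta$, where $\delta\le1/2$ is a positive multiple of $1/n$. The bound is also trivial unless $\rho n\delta\ge d\Lambda$.

Put $\lambda=\sqrt{d\Lambda/(\rho n\delta)}\le1$. Every band of width between $\delta$ and $3\delta$ has $\lambda_I$ within a constant factor of $\lambda$. We first count the rounds with $f_t>2\delta$.

*Step 1: grouping the predictions.* If $f_t>2\delta$, there is a multiple $h\in[2\delta,1]$ of $\delta$ such that $p_t\in[h-2\delta,h-\delta)$ and $\mu_t>h$. Fix such an $h$.

For grid points $p<h$, let $r(p)=b(h)-b(p)$. This function is decreasing, with values in $[1/(Ln),6]$. The grid points of $[h-2\delta,h-\delta)$ therefore split into $O(\Lambda)$ sets of consecutive points of the form
$$J=\{p:\ 2^j\le r(p)<2^{j+1}\}.$$
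Fix one nonempty $J$.

*Step 2: a chain of bands.* Let $v_0$ be the lowest grid point in $[h-3\delta,h)$ with $r(v_0)<2^{j+2}$. For $i\ge1$ let
$$v_i=\max\{v_0-2^{i-1}/n,\ h-3\delta\}.$$
Stop at the first $k\ge0$ with $v_k=h-3\delta$, so that $k=O(\Lambda)$.

The bands $I_i=[v_i,h]$ contain $J$ and have widths between $\delta$ and $3\delta$. We use the index $i$ for the quantities of band $I_i$. Every $p\in J$ satisfies
$$1-\phi_0(p)=\frac{r(p)}{r(v_0)}\ge\frac14,\qquad \phi_i(p)=1-\frac{r(p)}{r(v_i)}\ge\frac12\quad(1\le i\le k),\tag{4}$$
$$p-v_{i+1}\le2(p-v_i)+\frac1n\quad(0\le i<k),\qquad p-v_k\ge\delta.\tag{5}$$
The second part of (4) holds because $v_i<v_0$ implies $r(v_i)\ge2^{j+2}$.

*Step 3: charging one round.* Suppose $p_t\in J$, and let $e_t=\delta\,\mathbf 1\{\mu_t>h\}$. Then $e_t\le h-p_t$ and $e_t\le(f_t)_+\mathbf 1\{\mu_t>h\}$. Since $c^{i+1}(1-c^i)\ge c^{i+1}-c^i$ and $1-c^i=\alpha^i+\beta^i$, telescoping gives
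$$1\le c_t^0+\sum_{i<k}c_t^{i+1}(\alpha_t^i+\beta_t^i)+(\alpha_t^k+\beta_t^k).$$
Multiply by $e_t$. By (4) and (5),
$$c_t^0e_t\le4c_t^0Y_t^0,\qquad \alpha_t^ie_t\le(h-p_t)\alpha_t^i,\qquad \beta_t^ke_t\le(p_t-v_k)\beta_t^k.$$

For the remaining terms, note that
$$e_t\le f_t+(f_t)_-,\qquad (f_t)_-\le(p_t-v_{i+1})+(f_t)_-\mathbf 1\{\mu_t<v_{i+1}\}.$$
Using (4) and (5) again,
$$c_t^{i+1}\beta_t^ie_t\le c_t^{i+1}\beta_t^if_t+2(p_t-v_i)\beta_t^i+\frac1n+2c_t^{i+1}Y_t^{i+1}.$$
Collecting terms,
$$e_t\le4\sum_{i=0}^kX_t^i+\sum_{i<k}c_t^{i+1}\beta_t^if_t+\frac kn.\tag{6}$$

*Step 4: summing.* Sum (6) over the labelled rounds with $p_t\in J$ and take expectations. The $X_t^i$ are nonnegative, so Lemma 3 bounds their contribution. Each $c^{i+1}\beta^i\mathbf 1\{p\in J\}$ is a test of $I_i$, so Lemma 2 bounds the second sum. Thus
$$\mathbb E\sum\nolimits'_{p_t\in J}e_t\le C\Lambda\big(d\Lambda/\lambda+\lambda\,\mathbb E\,n_{[h-3\delta,h]}\big).$$

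There are $O(\Lambda)$ sets $J$ for each $h$, and at most $1/\delta$ values of $h$. Each prediction lies in at most four of the intervals $[h-3\delta,h]$. Each round is labelled with probability $\rho$, independently of $f_t$. Therefore
$$\delta\rho\;\mathbb E\,\#\{t:f_t>2\delta\}\le C\Lambda^2\Big(\frac{d\Lambda}{\lambda\delta}+\lambda\rho n\Big)\le C\Lambda^{5/2}\sqrt{\frac{\rho nd}{\delta}}.$$
This is the claimed bound.

The argument used the algorithm only through Lemma 3 and the product tests in Lemma 2. These statements are invariant under the reflection $p\mapsto1-p$, $\mu\mapsto1-\mu$, $b(p)\mapsto-b(1-p)$, which exchanges $\alpha$ with $\beta$ and $\phi$ with $1-\phi$. The same bound therefore holds for $f_t<-2\delta$. ∎

### A.2 Proof of Theorem 2

Call layer $j$ *bad* in round $t$ if $|p_a^j-\mu_{t,a}|>\delta_j$ for some $a\in A_j$.

We may suppose that a uniform arm is drawn from every $A_j$ before the layer is selected. The contexts of these arms form a regression sequence for copy $j$, with label rate $\rho_j$. The sequence obeys the protocol of Section 1.1, because $A_j$ does not depend on the current draws of copy $j$.

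When the layer is bad, its drawn arm has error above $\delta_j$ with probability at least $1/K$. Theorem 1 and $\rho_j\delta_j=\epsilon$ give
$$\delta_j\,\mathbb E\,\#\{t:\text{layer }j\text{ is bad}\}\le CK\Lambda^{5/2}\sqrt{dn/\epsilon}.$$

Suppose layers $1,\dots,j-1$ are not bad. By induction, $A_j$ contains an optimal arm, and every arm in $A_j$ has gap at most $4\delta_{j-1}=8\delta_j$, where $\delta_0=1$. The sets $A_j$ are nested. By considering the first bad layer, we see that in every round each arm in $A_j$ has gap at most
$$8\delta_j+8\sum_{i}\delta_i\,\mathbf 1\{\text{layer }i\text{ is bad}\}.$$

The regret is thus at most $8Mn\epsilon+CMK\Lambda^{5/2}\sqrt{dn/\epsilon}$. Let $\epsilon_\star=(K^2d\Lambda^5/n)^{1/3}$. If $\epsilon_\star\ge1/2$, the theorem is trivial. Otherwise, choose $M$ so that $\epsilon\in[\epsilon_\star/3,\epsilon_\star]$. Then $M=O(\log n)$ and the regret is at most $CMn\epsilon_\star$. ∎

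### A.3 Proof of Theorem 3

In round $t$, the expected shortfall of exploitation from $\bar\mu_t+(K-1)\Delta/2$ is
$$D_t=\frac{K-1}2\Delta-\eta(\mu_{t,1}-\bar\mu_t).$$
The shortfall of exploration is at most $1/2$. The total is therefore at most $(1-\rho)\,\mathbb E\sum_tD_t+\rho n/2$. The theorem is trivial if $\rho=1$, so assume $\rho<1$.

In an exploration round, Step 2 and summation by parts give
$$\mathbb E_P\,\ell_t=\frac{K-1}2\Delta-\eta\sum_{j<K}\Big(1-\frac jK\Big)(\hat y_j-\hat y_{j+1})=\frac{K-1}2\Delta-\eta\Big(\hat y_1-\frac1K\sum_a\hat y_a\Big).\tag{7}$$
Given that the round explores, $\hat y_a$ has mean $\mu_{t,a}$. Hence (7) has conditional mean $D_t$.

At $\theta^\star=w^\star/\gamma$, we have $|u_j|\ge1$ and $(\mu_{t,j}-\mu_{t,j+1})u_j\ge\Delta|u_j|$. Hence $\ell_t(\theta^\star)$ has nonpositive conditional mean.

Let $\omega_j=\kappa_j(\Delta+|\hat y_j-\hat y_{j+1}|)$ and $\Omega=\sum_j\omega_j$. With $\kappa_0=\kappa_K=0$, we have
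$$\Omega\le\tfrac12+K(\kappa_{a_t-1}+\kappa_{a_t}).$$
It follows that $\Omega\le K^2$ and $\mathbb E\,\Omega\le K$, and so $\mathbb E\,\Omega^2\le K^3$.

The loss $\ell_t$ is convex and $2K^2$-Lipschitz. It has local range $2\Omega\le\lambda_0/\lambda$, witnessed by the seminorm $\sum_j\omega_j|u_j|/(2\Omega\nu_j)$. Lemma 1, applied to the exploration rounds, yields
$$\rho\,\mathbb E\sum_tD_t\le C\big(d\Lambda'/\lambda+\lambda K^3\rho n\big).$$
Substituting $\lambda$ gives $\mathbb E\sum_tD_t\le C(K^3d\Lambda'/\rho^2+\rho n)$. The choice of $\rho$ completes the proof. ∎

### A.4 Proof of Theorem 4

Call $x$ positive or negative according to the sign of $\langle w^\star,x\rangle$.

*The bandit instance.* Given an example $(x,y)$, let arm 1 have context $x$ and reward $(1+y)/2$. Let arm 2 have context $0$ and reward $1/2$. The means follow the link
$$\sigma(z)=\tfrac12+\tfrac16\max\{-1,\min\{1,z/\gamma\}\}.$$
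The instance also belongs to the ranking model, with gap exactly $1/6$. Both notions of regret charge $1/6$ for each wrong arm.

*A one-sided classifier.* Let $\mathcal D$ be a distribution with margin $\gamma$, and take $m$ noisy examples from it. Let $\tau\ge1$ be an integer satisfying
$$24Q(m\tau)^\zeta\le m.\tag{8}$$
Run the bandit algorithm with horizon $m\tau$, in $m$ stages. Stage $i$ shows $(x_i,0)$ until arm 1 is played or $\tau$ rounds have passed. Any rounds left after stage $m$ can only add regret, and need not be simulated.

Fix the algorithm's random tape. Let $H_i(x)=1$ if the algorithm, started from its state before stage $i$ and shown $(x,0)$ repeatedly, plays arm 1 within $\tau$ rounds. Let $H_i(x)=0$ otherwise. Evaluating $H_i$ needs no new label, and $H_i$ is independent of $x_i$.

A negative $x_i$ with $H_i(x_i)=1$ costs $1/6$. A positive $x_i$ with $H_i(x_i)=0$ costs $\tau/6$. By (8), the regret is at most $m/24$. So for $H=H_i$ with $i$ uniform,
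$$\mathbb E\,\mathcal D(H=1,\ x\text{ negative})\le\frac14,\qquad \mathbb E\,\mathcal D(H=0,\ x\text{ positive})\le\frac1{4\tau}.$$

*A classifier that may abstain.* Apply the same construction to the examples $(-x_i,-y_i)$, and evaluate the result at $-x$. This gives a function $H'$ with the two classes exchanged. Predict negative if $H(x)=0$. Otherwise, predict positive if $H'(x)=0$. Otherwise, abstain. The expected abstention probability is at most $1/2$, and the expected error probability is at most $1/(2\tau)$.

Put $Q'=(24Q)^{1/(1-\zeta)}$. If $m\ge Q'$, take $\tau=\lfloor(m/Q')^{1/\xi}\rfloor$, which satisfies (8). If $m<Q'$, predict positive everywhere. In both cases, the expected error is at most $(2Q'/(m+1))^{1/\xi}$.

*Removing the abstentions.* Run $N=\lceil\log_2(2/\varepsilon)\rceil$ phases. Each phase draws $m_0$ fresh examples and keeps those on which all earlier classifiers abstain. It trains a new classifier on these, as above. The final rule follows the first classifier that does not abstain, and predicts arbitrarily if all abstain.

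Suppose the surviving region has mass $q>0$ at the start of a phase. The number $m$ of kept examples is binomial, so $\mathbb E[1/(m+1)]\le1/(qm_0)$. Since $\xi\ge1$, Jensen's inequality bounds the expected error contributed by this phase by
$$q\Big(\frac{2Q'}{qm_0}\Big)^{1/\xi}\le\Big(\frac{2Q'}{m_0}\Big)^{1/\xi}.$$
With $m_0=\lceil2Q'(2N/\varepsilon)^\xi\rceil$, the phases contribute at most $\varepsilon/2$ in total. The region that survives all phases has expected mass at most $2^{-N}\le\varepsilon/2$. The procedure uses $Nm_0$ examples, and every simulated horizon is at most $m_0^2$. ∎

## Appendix B. Efficient Implementation

We use the following result (Dyer et al., 1991; Kannan et al., 1997). Suppose a convex body in $\mathbb R^m$ is given by a membership oracle, contains a known ball of radius $r_1$, and lies in a known ball of radius $r_2$. Then one can sample within total variation $\varepsilon$ of its uniform distribution in time $\mathrm{poly}(m,\log(r_2/r_1),1/\varepsilon)$.

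**Proof of Proposition 2.** For Algorithm 1 on its own, take $K=1$.

*Sampling.* Each posterior has density proportional to $e^{-F}$ on a ball $\Theta\subset\mathbb R^D$ of radius $R\in\{4Ln,1/\gamma\}$. All normalizers $\nu$ are at least $1$, so $F$ is convex and $G$-Lipschitz for some $1\le G\le\mathrm{poly}(n,K)$.

The ellipsoid method finds a point $\theta_0$ at which $F$ is within $1$ of its minimum, in time polynomial in $D$, $n$, $K$ and $\log R$. After shifting $F$, we have $F\ge0$ and $F(\theta_0)\le1$.

Convexity gives $F((\theta+\theta_0)/2)\le F(\theta)/2+1/2$. A change of variables then shows that
$$\int_\Theta e^{-F}\ge2^{-D}e^{-1/2}\int_\Theta e^{-F/2}.$$
Thus $\mathbb E_P\,e^{F/2}\le2^{D+1}$, and so $\mathbb E_PF^2\le CD^2$.

For an integer $k\ge4$, consider the convex body
$$\{(\theta,z)\in\Theta\times\mathbb R^k:\ \|z\|_\infty\le1-F(\theta)/k\}.$$
It lies in a ball of radius $R+\sqrt k$. It contains the ball of radius $1/(2G)$ centered at $\big((1-\frac1{2GR})\theta_0,0\big)$.

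The $\theta$-marginal of its uniform distribution is proportional to $(1-F/k)_+^k$, which lies between $e^{-F}(1-F^2/k)$ and $e^{-F}$. This marginal is therefore within total variation $CD^2/k$ of $P$. We can thus sample from $P$ to any inverse-polynomial accuracy in the claimed time.

*Estimation.* In each round, replace each posterior by the empirical distribution of fresh samples. The averages we need are $\mathbb E\,\psi(u)$, where $u$ is a linear score and $\psi(u)$ is one of $u$, $(u-1)_+$, $u_-$ and $\max\{|u|,1\}$.

The exact normalizer satisfies $\nu\ge\max\{1,\mathbb E|u|\}$, so Borell's lemma gives $\mathbb E\,\psi(u)^2\le C\nu^2$. We apply Chebyshev's inequality, a union bound, and a coupling with exact samples. With polynomially many samples, all estimates in the run are accurate to within $\nu/(4K^2n)$, with probability at least $1-1/n$. For Algorithm 3 we require this for all pairs of arms, since the ordering depends on the samples.

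*Effect on the analysis.* Consider an idealized algorithm that uses the exact posterior whenever the empirical one is inaccurate. It can be coupled to agree with the implementation with probability at least $1-1/n$. The quantities bounded in Theorems 1–3 are $O(n)$ on every run, so their expectations under the two algorithms differ by $O(1)$.

The relations $\alpha+\beta+c=1$, $|s|\le1$ and $\nu\ge1$ hold for averages under any distribution, as does the feasibility of Step 2 of Algorithm 3. Exact averages were used in only two places:

1. The local ranges require $\mathbb E_P|u|\le2\hat\nu$, where $\hat\nu$ is the normalizer used by the algorithm. This holds because $\hat\nu\ge\nu/2$.
2. Identities (3) and (7) now hold up to $O(1/n)$ per round. This adds $O(1)$ to each application of Lemma 1.

Both changes are absorbed by the constants. ∎
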